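# Robust Stability of Multivariable Systems Takes Factorial Time under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to decide robust Hurwitz stability of an $n\times n$ polynomial matrix whose entries vary independently in polytopes with $m$ vertices. Time $(mn)^{O(n)}$, multiplied by a polynomial in the input length, is sufficient. Under the Exponential Time Hypothesis, neither the exponent of $m$ nor that of $n$ can be lowered to $o(n)$. In particular, under this hypothesis interval matrices require time $(n!)^{\Omega(1)}$, even with integer data of polynomial size and a guaranteed gap between stability and instability. An example gives an interval matrix with at least $(n-2)!$ separate regions of instability.

## 1 Introduction

Kharitonov's theorem [1] reduces Hurwitz stability of an interval polynomial to four tests, and the Edge Theorem of Bartlett, Hollot and Huang [2] reduces stability of a polytope of polynomials to its edges. Matrices behave differently. The vertex test proposed by Białas [3] for interval matrices fails [4], and so does the edge test [5]. Kokame and Mori [6] found a valid test for interval polynomial matrices. Wang, Wang, Zhang and Yu [7] proved an Edge Theorem for the families

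$$
\mathcal F(s)=\big\{(a_{ij}(s))_{n\times n}:\ a_{ij}(s)\in \operatorname{conv}\{b_{ij}^1(s),\dots,b_{ij}^m(s)\}\big\}.\tag{1}
$$

Their test, which assumes that the degree does not drop, runs over all permutations $\sigma\in S_n$. The entries in positions $(\sigma(j),j)$ move along edges, and all other entries sit at vertices. This gives $n!\binom m2^n m^{n^2-n}$ subfamilies with $n$ parameters each. An extension to feedback systems is given in [8].

It is natural to ask whether a factor like $n!$ belongs to the problem or only to this test. Related problems suggest that it might be removable. Nonsingularity of an interval matrix is decided by at most $4^n$ determinants [9], and stability of a symmetric interval matrix by $2^{n-1}$ vertices [10]. Robust nonsingularity and robust stability are NP-hard by the theorems of Poljak and Rohn [11] and Nemirovskii [12]; see also the survey [13]. However, those reductions spend at least one row of the matrix on each Boolean variable. They leave room for a stability test that runs in time $2^{O(n)}$.

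We show that no such test exists if the Exponential Time Hypothesis (ETH) holds. With $L$ denoting the input length, the results for Hurwitz stability are as follows.

- Robust stability of (1) can be decided in time $(mn)^{O(n)}L^{O(1)}$ (Theorem 1).
- Under ETH, it cannot be decided in time $f(n)m^{o(n)}L^{O(1)}$ for any computable $f$ (Theorem 2).
- Under ETH, there is $c>0$ such that stability of interval matrices cannot be decided in time $n^{cn}L^{O(1)}$ (Theorem 3).

The last statement is the principal one. Its proof encodes the 3-colorings of a graph with $\Theta(n\log n)$ vertices in an interval matrix of order $n$. Neither large numbers nor small stability margins are used.

Several tools come from earlier work. Grouping logarithmically many vertices, and then storing assignments in permutations, is the strategy of Cygan et al. [15] for subgraph isomorphism. The routing argument is that of Beneš [19], and embeddings with small congestion are standard in such lower bounds [20]. Theorem 2 uses a familiar encoding of edges by Sidon sets, and is close in spirit to recent lower bounds for zonotopes [21, 22]. Those zonotopes may have many freely chosen generators, whereas an interval matrix offers one fixed direction per entry. Lemmas 4 and 9 overcome this restriction.

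## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathrm i=\sqrt{-1}$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $H=\{s:\operatorname{Re}s\ge-\frac12\}$.

**Definition 1** A polynomial matrix is *$D$-stable* if its determinant has no zero outside $D\subset\mathbb C$. A family is *robustly $D$-stable* if all its members are $D$-stable. Hurwitz stability is the case $D=\{\operatorname{Re}s<0\}$. The family (1) is given by listing all coefficients of all $b_{ij}^k$, which are rational. Its length in bits is $L$, and the largest degree of an entry is $d$. We take $m\ge2$ and allow repeated generators.

**Definition 2** *ETH* [14] is the assertion that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $2^{cN}N^{O(1)}$. All algorithms in this paper are deterministic.

**Definition 3** A *difference program* consists of a box $T\subset\mathbb R^k$ and a function

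$$
\Psi(t)=\Psi_0(t)+\sum_{a,b=1}^r\varphi_{ab}\big(\ell_a(t)-\ell_b(t)\big),\qquad 
\varphi_{ab}(x)=\max_{j\in[m]}(\alpha_{abj}x+\beta_{abj}).
$$

Here $\Psi_0$ is a polynomial of degree at most two and the $\ell_a$ are affine functions, possibly constant. All coefficients, and the endpoints of $T$, are integers. The *value* of the program is $\max_T\Psi$, its *size* is $k+r$, and its *height* is the least integer $B\ge1$ bounding these integers in absolute value. It is of *interval type* if $\varphi_{ab}(x)=c_{ab}|x|$ with $c_{ab}\ge0$ for all $a,b$.

The size counts the $r$ affine functions, and not the $r^2$ terms formed from them.

**Lemma 1** Assume ETH.

(a) ([15, Lemma 1]) For some $c_0>0$, 3-colorability of graphs with $N$ vertices and maximum degree four cannot be decided in time $2^{c_0N}N^{O(1)}$.

(b) ([16]) For no computable $f$ can the existence of a $k$-clique in a graph with $N$ vertices be decided in time $f(k)N^{o(k)}$.

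**Lemma 2** ([17, 18]) Let $S$ polynomials in $k$ real variables have degree at most $\Delta$, where $\Delta\ge2$, and integer coefficients with at most $\tau$ bits. The sign vectors that they take on $\mathbb R^k$ can be listed in time $(S\Delta)^{O(k)}\tau^{O(1)}$. The sets on which these sign vectors are taken have $(S\Delta)^{O(k)}$ connected components in total.

**Lemma 3** Let $g$ be a real rational function with $|g|\le R$ on $H$. Let $0<\gamma\le R$, and put $\varepsilon=\gamma/(16R^2)$, $\eta=\varepsilon\gamma/4$ and $\chi(s)=s^2+1-\varepsilon s g(s)$.

(a) If $\operatorname{Re}g(\mathrm i)\ge\gamma$, then $\chi$ has a zero with real part at least $\eta$.

(b) If $\operatorname{Re}g(\mathrm i)\le-\gamma$, then every zero of $\chi$ in $H$ has real part at most $-\eta$.

Proof: By conjugation it suffices to consider $s\in H$ with $\operatorname{Im}s\ge0$. There the function $\psi(s)=sg(s)/(s+\mathrm i)$ satisfies $|\psi|\le R$, and $\chi(s)=0$ means $s-\mathrm i=\varepsilon\psi(s)$. Every solution therefore has $|s-\mathrm i|\le\varepsilon R\le\frac1{16}$. Rouché's theorem on the disc $|s-\mathrm i|\le\frac12$ shows that there is exactly one solution $s_0$. The Schwarz lemma on the same disc gives

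$$|\psi(s_0)-\psi(\mathrm i)|\le4R|s_0-\mathrm i|\le4\varepsilon R^2=\gamma/4 .$$

Since $\psi(\mathrm i)=g(\mathrm i)/2$ and $\operatorname{Re}s_0=\varepsilon\operatorname{Re}\psi(s_0)$, both claims follow. ∎

**Lemma 4** Given a difference program of size $p-1\ge1$ and height $B$, one can construct in polynomial time a number $\eta>0$ and a family (1) of order $2p+2$, with the same $m$, that have the following properties.

(a) The entries have degree at most one, and every determinant is monic of degree $2p+2$.

(b) If the value is at least $1$, some determinant has a zero with real part at least $\eta$.

(c) If the value is at most $-1$, all zeros of all determinants have real part at most $-\eta$.

(d) If the program is of interval type, the family is $\{sI-A:A\in\mathcal A\}$ for an interval matrix $\mathcal A$. The endpoints of $\mathcal A/\eta$ are integers of absolute value $(pB)^{O(1)}$.

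Proof: We first rewrite the program in terms of row and column sums. Consider the $p\times p$ block diagonal matrices

$$X=\operatorname{diag}(X^0,t_1,\dots,t_k,1),\qquad Y=\operatorname{diag}(Y^0,0,\dots,0).$$

Here $t\in T$, the blocks $X^0,Y^0$ have order $r$, and each pair $(X^0_{ab},Y^0_{ab})$ ranges independently over $\operatorname{conv}\{(\alpha_{abj},\beta_{abj}):j\in[m]\}$. Let $\rho$ and $\rho'$ be the vectors of row sums and column sums of $X^0$. Then $Xe=(\rho,t,1)$ and $X^Te=(\rho',t,1)$. Every monomial of

$$\Psi_0(t)+\sum_a\rho_a\ell_a(t)-\sum_b\rho'_b\ell_b(t)$$

is a coordinate of $X^Te$ times a coordinate of $Xe$. Hence this expression equals $e^TXQXe$ for a fixed integer matrix $Q$ with entries bounded by $B$. It follows that

$$\Phi(X,Y):=e^TXQXe+e^TYe=\Psi_0(t)+\sum_{a,b}\Big(X^0_{ab}\big(\ell_a(t)-\ell_b(t)\big)+Y^0_{ab}\Big).$$

Thus $\max\Phi$ is the value of the program.

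Put $M=pB$, so that $p,\|Q\|,\|X\|,\|Y\|\le M$. Let

$$\delta=\frac1{36M^6},\qquad\gamma=\frac\delta4,\qquad R=12M^2,$$

and take $\varepsilon,\eta$ from Lemma 3. The family is

$$
F(s)=\begin{pmatrix}
s&-1&0&0\\
1&s&0&-\varepsilon e^T\\
0&-e&(s+1)I&2\delta Q\\
0&0&-X-\delta sY&(s+1)I
\end{pmatrix}.\tag{2}
$$

Its entries vary independently in polytopes with $m$ generators. The coefficient of $s$ is unit lower triangular, which proves (a).

Let $W(s)=(X+\delta sY)/(s+1)^2$. On $H$ we have $|s+1|\ge\max(\frac12,|s|)$. Hence $\|W\|\le6M$ and $\|2\delta QW\|\le\frac12$ there. Taking the Schur complement of the last $2p$ rows and columns gives

$$\det F(s)=(s+1)^{2p}\det(I+2\delta QW)\,\big(s^2+1-\varepsilon sg(s)\big),\qquad g=e^TW(I+2\delta QW)^{-1}e .$$

The first two factors do not vanish on $H$, and $|g|\le12pM\le R$ on $H$. Now expand

$$g=e^TWe-2\delta\,e^TWQWe+e^TW(2\delta QW)^2(I+2\delta QW)^{-1}e .$$

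At $s=\mathrm i$ we have $W=\frac12(\delta Y-\mathrm iX)$ and $\|W\|\le M$. The first two terms then have total real part $\frac\delta2\Phi-\frac{\delta^3}2e^TYQYe$. The third has modulus at most $8\delta^2M^6$. Therefore

$$\Big|\operatorname{Re}g(\mathrm i)-\frac\delta2\Phi(X,Y)\Big|\le9\delta^2M^6=\frac\delta4 .$$

Lemma 3 gives (b). It also gives (c), because zeros outside $H$ have real part below $-\frac12<-\eta$.

For a program of interval type we use the generators $(\pm c_{ab},0)$. Then $Y=0$, and (2) has the form $sI-A$. The numbers $1/\eta$, $\varepsilon/\eta$ and $\delta/\eta$ are integers of size $M^{O(1)}$, which proves (d). ∎

**Lemma 5** Let $\Lambda=\{c_1<\dots<c_k\}\subset\mathbb R$. For $x\in\mathbb R$,

$$-\operatorname{dist}(x,\Lambda)^2=\max_j(2c_jx-c_j^2)-x^2,\tag{3}$$

$$-2\operatorname{dist}(x,\Lambda)^2=\sum_{j<k}(c_{j+1}-c_j)\,|2x-c_j-c_{j+1}|-(x-c_1)^2-(x-c_k)^2.\tag{4}$$

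Let $\Pi_k\subset\mathbb R^k$ consist of the permutations of $(1,\dots,k)$. For $x\in\mathbb R^k$,

$$-\operatorname{dist}(x,\Pi_k)^2=\sum_{a<b}|x_a-x_b|+(k+1)\sum_ax_a-\|x\|^2-\sum_{j=1}^kj^2.\tag{5}$$

Proof: Identity (3) is immediate. The maximum in it equals

$$2c_1x-c_1^2+\sum_{j<k}(c_{j+1}-c_j)\max(0,\,2x-c_j-c_{j+1}).$$

Substituting $\max(0,y)=(y+|y|)/2$ and telescoping gives (4). Identity (5) follows by expanding $\|x-\pi\|^2$ and using

$$\sum_{a<b}|x_a-x_b|=\max_{\pi\in\Pi_k}\sum_a(2\pi_a-k-1)x_a.\tag{6}$$

To see (6), note that the sum on its right equals $\sum_{a<b}\operatorname{sign}(\pi_a-\pi_b)(x_a-x_b)$. ∎

## 3 Main Results

The upper bound combines planar convexity with Lemma 2. It does not need the determinant to have constant degree.

**Theorem 1** Let $D$ be a fixed region defined by a finite Boolean combination of polynomial inequalities in $\operatorname{Re}s$ and $\operatorname{Im}s$ with integer coefficients. Robust $D$-stability of (1) can be decided in time $(mn)^{O(n)}L^{O(1)}$. The members of (1) that are not $D$-stable form at most $(mn)^{O(n)}(d+1)^{O(1)}$ connected components.

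Proof: For $s\in\mathbb C$, $v\in\mathbb C^n$ and $w\in\mathbb C^{n\times3}$, let $\kappa(i,j,l)$ be the least $k$ that maximizes $\operatorname{Re}(w_{il}b_{ij}^k(s)v_j)$. Let $\mathcal K$ be the set of arrays $\kappa$ obtained in this way. Each array is determined by the signs of the at most $3n^2m^2$ polynomials

$$\operatorname{Re}\big(w_{il}(b_{ij}^k(s)-b_{ij}^{k'}(s))v_j\big)\tag{7}$$

in $O(n)$ real variables. For $\kappa\in\mathcal K$ and weights $\mu_{il}\ge0$ with $\sum_{l=1}^3\mu_{il}=1$, the matrix

$$F_{\kappa,\mu}=\Big(\sum_{l=1}^3\mu_{il}\,b_{ij}^{\kappa(i,j,l)}\Big)_{n\times n}$$

belongs to $\mathcal F$.

Suppose $F\in\mathcal F$ and $F(s)v=0$. We claim that $F_{\kappa,\mu}(s)v=0$ for some $\kappa\in\mathcal K$ and some $\mu$. For each $i$, the possibly degenerate polygon

$$Z_i=\sum_j\operatorname{conv}\{b_{ij}^k(s)v_j:k\in[m]\}\subset\mathbb C$$

contains $0$. By Carathéodory's theorem, $0=\sum_l\mu_{il}\zeta_{il}$ is a convex combination of three vertices of $Z_i$, not necessarily distinct. Choose $w_{il}$ so that $\zeta_{il}$ is the only maximizer of $\operatorname{Re}(w_{il}\zeta)$ on $Z_i$. For the resulting $\kappa$, the point $\sum_jb_{ij}^{\kappa(i,j,l)}(s)v_j$ is a maximizer, so it equals $\zeta_{il}$. This proves the claim.

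Consequently $\mathcal F$ is robustly $D$-stable if and only if all the sets

$$\Omega_\kappa=\{(s,v,\mu):\ s\notin D,\ \|v\|^2=1,\ F_{\kappa,\mu}(s)v=0\},\qquad\kappa\in\mathcal K,$$

are empty. Each is described by $O(n)$ polynomials in $O(n)$ real variables. In the claim, the whole segment from $F$ to $F_{\kappa,\mu}$ annihilates $v$ at $s$. Hence every component of the unstable set contains the image of a component of some $\Omega_\kappa$.

It remains to control the degrees. Let $h=\max(2,\lceil(d+1)^{1/n}\rceil)$, so that $d<h^n\le2^n(d+1)$. Introduce complex variables $z_1=s,z_2,\dots,z_n$ with $z_{j+1}=z_j^h$. Writing exponents in base $h$ turns every power $s^k$ with $k\le d$ into a monomial of degree less than $nh$. We append the real and imaginary parts of $z_{j+1}-z_j^h$ to each list of polynomials, and keep only the sign vectors in which they vanish.

There are still $O(n)$ variables. All degrees are $O(nh)$, and after clearing denominators all coefficients have $L^{O(1)}$ bits. Apply Lemma 2 first to (7), which lists $\mathcal K$, and then to each $\Omega_\kappa$. Both bounds follow from $h^{O(n)}=2^{O(n)}(d+1)^{O(1)}$. ∎

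**Theorem 2** Assume ETH. For no computable $f$ can robust Hurwitz stability of (1) be decided in time $f(n)m^{o(n)}L^{O(1)}$. This holds even if $d=1$ and every determinant is monic of degree $n$.

Proof: Let $\Gamma$ be a graph on $[N]$ with at least one edge, and let $2\le k\le N$. Put $c_v=2Nv^2+v$. For $u\ne v$, the nonzero number $c_u-c_v$ determines $(u,v)$. Indeed, its residue modulo $2N$ determines $u-v$, and then the number itself determines $u+v$.

Let $V^*=\{c_v:v\in[N]\}$, and let $E^*$ consist of the differences $c_u-c_v$ over ordered pairs of adjacent vertices. On $[0,c_N]^k$ define

$$\Psi(t)=1-32\sum_a\operatorname{dist}(t_a,V^*)^2-32\sum_{a<b}\operatorname{dist}(t_a-t_b,E^*)^2 .$$

By (3), this is a difference program with affine functions $t_1,\dots,t_k,0$. It has size $2k+1$, height $N^{O(1)}$ and $m=N^2$.

A $k$-clique gives a point with $\Psi=1$. Conversely, suppose $\Psi(t)>-1$. Then every distance above is less than $\frac14$. Choose $v_a$ with $|t_a-c_{v_a}|<\frac14$. For $a<b$, the integer $c_{v_a}-c_{v_b}$ is within $\frac34$ of $E^*$, so it lies in $E^*$. Thus $v_1,\dots,v_k$ form a clique.

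Lemma 4 now gives a family with $n=4k+6$ and $L=N^{O(1)}$ that is robustly Hurwitz stable exactly when $\Gamma$ has no $k$-clique. Lemma 1(b) completes the proof. ∎

## 4 Interval Model

The proof of Theorem 2 stores the graph in polygons with many vertices. An interval matrix $\mathcal A=\{A:\underline A\le A\le\overline A\}$ has only two vertices per entry, so a different construction is needed. We will store colorings in permutations, which (5) makes available in programs of interval type.

**Definition 4** For an interval matrix $\mathcal A$, let $\alpha(\mathcal A)$ be the largest real part of an eigenvalue of a member of $\mathcal A$. Thus $\mathcal A$ is robustly Hurwitz stable exactly when $\alpha(\mathcal A)<0$.

**Definition 5** The *grid* of side $K$ has the *cells* $z\in[K]^3$. Two cells are *adjacent in direction $l$* if they differ in coordinate $l$ and in no other. The grid is a graph of degree less than $3K$.

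**Lemma 6** Let $\Gamma$ have maximum degree at most four and at most $wK^3$ vertices. In time polynomial in $w$ and $K$, one can find sets $V_z$ of vertices of $\Gamma$, one for each cell, such that:

(a) $|V_z|\le25w$;

(b) each edge of $\Gamma$ has both ends in some $V_z$;

(c) for each vertex $v$, the cells $z$ with $v\in V_z$ form a nonempty connected subgraph of the grid.

Proof: We recall the routing argument of [19]. Suppose packets are to be sent in $[K]^k$, and each point is the source of at most $u$ packets and the destination of at most $u$. Then they can be delivered in $2k-1$ steps, where a step changes at most one coordinate of each packet, so that no point ever holds more than $u$ packets.

This is clear for $k=1$. For $k>1$, represent a packet from $(c,y)$ to $(c',y')$ by an edge $yy'$ in a bipartite multigraph on two copies of $[K]^{k-1}$. All degrees are at most $Ku$. By König's edge coloring theorem, the edges split into $Ku$ matchings, and these can be found in polynomial time. Arrange the matchings in $K$ groups of $u$. A packet in group $c''$ moves to $(c'',y)$, travels to $(c'',y')$ by the induction hypothesis, and then moves to $(c',y')$. The load bound is preserved.

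Now give each vertex of $\Gamma$ a home cell, with at most $w$ vertices per cell. For each edge, send a packet carrying the name of one end from its home to the home of the other end. We may take $u=4w$. There are five steps, so each cell is visited by at most $24w$ packets. Let $V_z$ contain the vertices whose home is $z$ and those whose names visit $z$. Properties (a)–(c) follow. ∎

**Lemma 7** Let a graph have $\nu$ vertices and maximum degree at most $\Delta$, and let $u\ge1$ be an integer. In polynomial time its vertices can be partitioned into at most $\nu/u+(u+1)\Delta^2+1$ classes of size at most $u$, so that no edge lies inside a class and at most one edge joins any two classes.

Proof: This is greedy harmonious coloring. Start with $\lfloor\nu/u\rfloor+(u+1)\Delta^2+1$ empty classes and insert the vertices one at a time. When inserting $v$, avoid:

- full classes, of which there are at most $\lfloor\nu/u\rfloor$;
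- classes containing a vertex within distance two of $v$ in the whole graph, of which there are at most $\Delta^2$;
- classes already joined to the class of an inserted neighbor of $v$, of which there are at most $u\Delta^2$.

Some class remains. By the second rule, $v$ and its inserted neighbors lie in pairwise different classes. By the third rule, none of the new edges repeats an existing pair of classes. ∎

**Lemma 8** Let $q$ be an odd prime and $u=q(q+1)/2$. There are explicit maps $f_1,\dots,f_u:\mathbb Z_q^2\to\mathbb Z_q$ such that, for any $c_1,\dots,c_u\in\mathbb Z_q$, there are distinct points $a_1,\dots,a_u$ with $f_j(a_j)=c_j$ for all $j$.

Proof: List each of the $q$ maps $(x,y)\mapsto y+kx$ exactly $(q+1)/2$ times. Suppose a set $J\subset[u]$ involves $r$ different maps, so that $|J|\le r(q+1)/2$. Among the lines $f_j^{-1}(c_j)$ with $j\in J$, there are $r$ of different slopes. They cover at least

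$$rq-\binom r2\ge\frac{r(q+1)}2\ge|J|$$

points, since $r\le q$. Hall's marriage theorem gives the distinct points. ∎

**Lemma 9** Let $\Gamma$ have $N$ vertices and maximum degree at most four, where $N$ exceeds a suitable absolute constant. In polynomial time one can construct a difference program of interval type, of size $\Theta(N/\log N)$ and height $N^{O(1)}$, whose value is at least $1$ if $\Gamma$ is 3-colorable and at most $-1$ otherwise.

Proof: *Step 1: parameters.* Put $w=\lfloor(\log_3N)/400\rfloor$ and $K=\lceil(N/w)^{1/3}\rceil$. Choose a prime $q$ with $3^{25w}\le q\le2\cdot3^{25w}$. For large $N$ we have $w\ge1$ and $q^4\le16N^{1/4}\le K$.

Take the sets $V_z$ from Lemma 6. Apply Lemma 7 to the grid with $u=q(q+1)/2$, and let $U$ be $q^2$ times the number of classes. Then

$$K^3\le U\le2K^3+9q^4K^2+q^2\le12K^3,$$

so $U=\Theta(N/\log N)$.

*Step 2: colorings as permutations.* Give each class $C$ the *slots* $(C,j)$, $j\in[q^2]$. Identify the cells of $C$ with its first $|C|$ slots. Also give $C$ its own copy of $\mathbb Z_q^2$, whose elements we call *tokens*. There are $U$ slots and $U$ tokens in all. A *placement* $\pi$ assigns the tokens of each class bijectively to its slots, and $\pi_a\in[q^2]$ denotes the slot number of token $a$.

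For each cell $z$, fix a surjection from $\mathbb Z_q$ onto the set of maps $V_z\to\{1,2,3\}$. If $z$ is the slot $(C,j)$ and $a$ is a token of $C$, let $\operatorname{col}_z(a)$ be the image of $f_j(a)$ under this surjection. A placement thus colors each $V_z$, by means of the token placed at $z$. By Lemma 8, every system of colorings of the sets $V_z$ arises from some placement.

Colorings of adjacent cells $z,z'$ are *in conflict* unless both are restrictions of one proper coloring of the subgraph induced on $V_z\cup V_{z'}$. A proper 3-coloring of $\Gamma$ gives a placement without conflicts. Conversely, suppose a placement has no conflict. By Lemma 6(c), its colorings agree on each vertex. By Lemma 6(b), and since every cell has a neighbor, the resulting coloring of $\Gamma$ is proper. Hence $\Gamma$ is 3-colorable exactly when some placement has no conflict.

*Step 3: counting conflicts.* For $l=1,2,3$, give each slot a label $\lambda_l(C,j)\in[U]$. Choose the labels so that two distinct slots have the same label exactly when they are cells adjacent in direction $l$.

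Let $a,b$ be tokens of classes $C,C'$. Call $(a,b)$ *$l$-bad* if there are cells $z\in C$ and $z'\in C'$, adjacent in direction $l$, such that $\operatorname{col}_z(a)$ and $\operatorname{col}_{z'}(b)$ are in conflict. This relation is symmetric and does not depend on a placement. By Lemma 7, a bad pair has $C\ne C'$, and $zz'$ is the only grid edge between these classes.

The program has $4U$ variables, namely $x_a\in[1,q^2]$ and $y_{a1},y_{a2},y_{a3}\in[1,U]$ for each token $a$. A placement $\pi$ defines the point $t^\pi$ with $x_a=\pi_a$ and $y_{al}=\lambda_l(C,\pi_a)$, where $C$ is the class of $a$. With sums over ordered pairs, including equal ones, define

$$G(t)=\sum_{l=1}^3\Big(\sum_{(a,b)\ l\text{-bad}}|y_{al}-y_{bl}|+\sum_{(a,b)\text{ not }l\text{-bad}}|y_{al}+1-y_{bl}|\Big)-G_0,$$

$$G_0=\sum_{l=1}^3\ \sum_{\text{slots }S,S'}|\lambda_l(S)+1-\lambda_l(S')| .$$

A placement is a bijection between tokens and slots. Hence, at $t^\pi$, the constant $G_0$ equals $\sum_l\sum_{a,b}|y_{al}+1-y_{bl}|$, and only the bad pairs survive in $G$. An unordered $l$-bad pair with $y_{al}-y_{bl}=h$ contributes

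$$2|h|-|h+1|-|h-1| .$$

This is $-2$ for $h=0$, and $0$ for every other integer $h$.

Two distinct tokens have $h=0$ exactly when they occupy cells adjacent in direction $l$. These cells then form the only edge between the two classes. So the pair is $l$-bad exactly when this edge is a conflict of $\pi$. Therefore

$$G(t^\pi)=-2\cdot(\text{number of conflicts of }\pi).\tag{8}$$

*Step 4: enforcing a placement.* Let $\Lambda_{Cl}=\{(U+1)j+\lambda_l(C,j):j\in[q^2]\}$. Let $x_C$ be the vector of the $x_a$ over the tokens of $C$, and put

$$P(t)=\sum_C\Big(\operatorname{dist}(x_C,\Pi_{q^2})^2+\sum_{a\text{ token of }C}\ \sum_{l=1}^3\operatorname{dist}\big((U+1)x_a+y_{al},\Lambda_{Cl}\big)^2\Big).$$

Set $\xi=1/(12U^2(U+2))$ and

$$\Psi(t)=2G(t)+2-10U^3\xi^{-2}P(t).$$

The coefficient of $P$ is a negative even integer. By (4) and (5), $\Psi$ is therefore a difference program of interval type. Its affine functions are

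$$x_a,\qquad y_{al},\qquad y_{al}+1,\qquad2\big((U+1)x_a+y_{al}\big),$$

together with the constants that are sums of two consecutive elements of some $\Lambda_{Cl}$. These constants are shared by all tokens of $C$, so there are fewer than $3U$ of them. The size is thus between $4U$ and $17U$, and the height is $U^{O(1)}$.

*Step 5: the value.* If $\Gamma$ is 3-colorable, take $\pi$ without conflicts. Then $G(t^\pi)=P(t^\pi)=0$, so $\Psi(t^\pi)=2$.

Suppose $\Gamma$ is not 3-colorable, and let $t$ be in the box. The function $G$ has $3U^2$ absolute value terms, each at most $U$, and $G_0\ge0$. If $P(t)>\xi^2$, it follows that $\Psi(t)\le6U^3+2-10U^3\le-1$.

If $P(t)\le\xi^2$, there is a placement $\pi$ with $|x_a-\pi_a|\le\xi$ for all $a$. For each token $a$ of $C$ and each $l$, there is then $j\in[q^2]$ with

$$\big|(U+1)(\pi_a-j)+y_{al}-\lambda_l(C,j)\big|\le(U+2)\xi=\frac1{12U^2}.$$

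Since $|y_{al}-\lambda_l(C,j)|\le U-1$, we must have $j=\pi_a$. Thus every $y_{al}$ is within $1/(12U^2)$ of its value at $t^\pi$. By (8),

$$G(t)\le G(t^\pi)+3U^2\cdot\frac2{12U^2}\le-\frac32 .$$

Again $\Psi(t)\le-1$. ∎

**Theorem 3** There is an absolute constant $c_1$ with the following properties.

(a) From a graph $\Gamma$ with $N\ge2$ vertices and maximum degree at most four, one can construct in polynomial time an interval matrix $\mathcal A$ of order $n\le c_1N/\log N$. Its endpoints are integers of absolute value at most $n^{c_1}$. If $\Gamma$ is 3-colorable then $\alpha(\mathcal A)\ge1$, and otherwise $\alpha(\mathcal A)\le-1$.

(b) Assume ETH. For some $c>0$, robust Hurwitz stability of $n\times n$ interval matrices cannot be decided in time $n^{cn}L^{O(1)}$. This holds even if the endpoints are integers of absolute value at most $n^{c_1}$ and it is known in advance that $|\alpha(\mathcal A)|\ge1$.

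Proof: For large $N$, apply Lemma 4 to the program of Lemma 9, and divide the resulting interval matrix by $\eta$. Its order is $n=\Theta(N/\log N)$, and its endpoints are integers of size $N^{O(1)}=n^{O(1)}$. The bounds on $\alpha(\mathcal A)$ follow from Lemma 4(b) and (c). For bounded $N$, decide colorability directly and return the $1\times1$ matrix $1$ or $-1$. This proves (a).

Since $n\log n=O(N)$, an algorithm as in (b) would decide 3-colorability in time $2^{O(cN)}N^{O(1)}$. For small $c$ this contradicts Lemma 1(a). ∎

**Corollary** Consider $n\times n$ families whose entries are independent interval polynomials, given by the rational endpoints of their coefficients, and whose determinants are nonzero and all of the same degree. Their robust Hurwitz stability can be decided in time $(n!)^{O(1)}L^{O(1)}$. Under ETH it cannot be decided in time $(n!)^{o(1)}L^{O(1)}$.

Proof: The lower bound follows by applying Theorem 3 to $sI-\mathcal A$.

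For the upper bound we use the usual value set argument (compare [6, 7]). Replace each entry by the convex hull of its four Kharitonov polynomials. This gives a subfamily of the form (1) with $m=4$, which takes the same matrix values as the whole family at each point of the imaginary axis. Suppose the subfamily is robustly stable and the whole family is not. By continuity of the roots, some member is singular at a point of the axis. Then so is a member of the subfamily, a contradiction. It therefore suffices to apply Theorem 1 to the subfamily. ∎

**Remark 1:** Under ETH, stability of interval matrices is strictly harder than their nonsingularity, which takes time $4^nL^{O(1)}$ by [9]. Under the same hypothesis, no procedure running in time $2^{O(n)}L^{O(1)}$ can replace $\mathcal A$ by an equivalent list of rational matrices to be tested for stability. This is so even if the matrices on the list need not belong to $\mathcal A$.

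**Remark 2:** The time bound of Theorem 3(b) also holds for Schur stability of rational interval matrices. Let $J$ be an integer of polynomial size with $J\ge\|A\|^2$ for all $A\in\mathcal A$, and consider $I+\mathcal A/J$. For an eigenvalue $s$ of $A$, the number $|1+s/J|^2$ is at most $1-1/J$ if $\operatorname{Re}s\le-1$, and at least $1+2/J$ if $\operatorname{Re}s\ge1$.

## 5 Example

Factorial growth can also be seen without any complexity hypothesis. Let $n=p+2$ with $p\ge2$, and consider the interval matrix

$$
A(X)=\begin{pmatrix}0&1&0\\-1&-\varepsilon\theta&\varepsilon e^T\\0&e&\delta X-I\end{pmatrix},\qquad X\in[-1,1]^{p\times p}.
$$

We show that, for suitable rational $\delta,\theta,\varepsilon>0$, its unstable members form at least $(n-2)!$ connected components. By Theorem 1, no rational interval matrix of order $n$ has more than $(n!)^{O(1)}$ such components.

Let $\Theta(X)=-e^TX^2e$. For $\pi\in\Pi_p$, let $X^\pi_{ab}=\operatorname{sign}(\pi_a-\pi_b)$, so that $X^\pi$ has zero diagonal. We first show that $\Theta$ has maximum $\Theta^*=(p^3-p)/3$ on the cube, attained exactly at the $p!$ matrices $X^\pi$.

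Put $u=\frac12(X-X^T)e$ and $u'=\frac12(X+X^T)e$. Then $\Theta=\|u\|^2-\|u'\|^2$. By (6), there is $\pi$ such that the vector $\omega_a=2\pi_a-p-1$ satisfies

$$\|u\|^2=\frac12\sum_{a,b}X_{ab}(u_a-u_b)\le\sum_{a<b}|u_a-u_b|=\omega^Tu\le\|\omega\|\,\|u\| .$$

Since $\|\omega\|^2=\Theta^*$, we get $\Theta\le\Theta^*$. Equality forces $u=\omega$, and then $X_{ab}=X^\pi_{ab}$ for $a\ne b$. It also forces $u'=0$, so the diagonal vanishes. Conversely, $X^\pi$ gives $u=\omega$ and $u'=0$.

Let $O_\pi$ be the set of $X$ whose entries all differ from those of $X^\pi$ by less than $\frac12$. These open sets are disjoint. By compactness, there is a rational $\beta>0$ such that $\Theta\le\Theta^*-2\beta$ on the rest of the cube.

A Schur complement gives

$$\det(sI-A(X))=\det\big((s+1)I-\delta X\big)\,\big(s^2+1-\varepsilon sg(s)\big),$$

where $g(s)=e^T((s+1)I-\delta X)^{-1}e-\theta$. If $\delta\le1/(4p)$, the first factor has no zero in $H$, and $|g|\le R:=4p+\theta$ on $H$. The numbers $(1+\mathrm i)^{-1}$, $(1+\mathrm i)^{-2}$, $(1+\mathrm i)^{-3}$ have real parts $\frac12$, $0$, $-\frac14$. The Neumann series therefore gives, uniformly in $X$,

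$$\operatorname{Re}g(\mathrm i)=\frac p2-\theta+\frac{\delta^2}4\Theta(X)+O(\delta^3).$$

Choose $\theta=p/2+\delta^2(\Theta^*-\beta)/4$ and $\gamma=\delta^2\beta/8$. For small rational $\delta$, we have $\operatorname{Re}g(\mathrm i)\ge\gamma$ at every $X^\pi$, and $\operatorname{Re}g(\mathrm i)\le-\gamma$ outside $\bigcup_\pi O_\pi$.

With $\varepsilon$ as in Lemma 3, each $A(X^\pi)$ is unstable, while every unstable member has $X\in\bigcup_\pi O_\pi$. Different permutations therefore give different components of the unstable set.

## 6 Conclusions

Robust stability of a polytopic polynomial matrix can be decided in time $(mn)^{O(n)}L^{O(1)}$, so the factor $m^{n^2-n}$ in the multivariable Edge Theorem can be avoided. Under ETH, a fixed positive power of $n!$ cannot be avoided by any method, even for interval matrices with small integer data. The lower bounds are asymptotic, and we have not determined the best power of $n!$, either for the running time or for the number of regions of instability.

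## References

[1] V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, *Differentsial'nye Uravneniya* 14 (1978), 2086–2088.

[2] A. C. Bartlett, C. V. Hollot and L. Huang, Root locations of an entire polytope of polynomials: it suffices to check the edges, *Math. Control Signals Systems* 1 (1988), 61–71.

[3] S. Białas, A necessary and sufficient condition for the stability of interval matrices, *Int. J. Control* 37 (1983), 717–722.

[4] B. R. Barmish and C. V. Hollot, Counter-example to a recent result on the stability of interval matrices by S. Bialas, *Int. J. Control* 39 (1984), 1103–1104.

[5] B. R. Barmish, M. Fu and S. Saleh, Stability of a polytope of matrices: counterexamples, *IEEE Trans. Automat. Control* 33 (1988), 569–572.

[6] H. Kokame and T. Mori, A Kharitonov-like theorem for interval polynomial matrices, *Systems Control Lett.* 16 (1991), 107–116.

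[7] L. Wang, Z. Wang, L. Zhang and W. Yu, Edge theorem for multivariable systems, arXiv:math/0211014.

[8] Z. Wang, L. Wang and W. Yu, Improved results on robust stability of multivariable interval control systems, arXiv:math/0211010.

[9] J. Rohn, Systems of linear interval equations, *Linear Algebra Appl.* 126 (1989), 39–78.

[10] D. Hertz, The extreme eigenvalues and stability of real symmetric interval matrices, *IEEE Trans. Automat. Control* 37 (1992), 532–535.

[11] S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* 6 (1993), 1–9.

[12] A. Nemirovskii, Several NP-hard problems arising in robust stability analysis, *Math. Control Signals Systems* 6 (1993), 99–105.

[13] J. Horáček, M. Hladík and M. Černý, Interval linear algebra and computational complexity, arXiv:1602.00349.

[14] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001), 512–530.

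[15] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, Tight lower bounds on graph embedding problems, *J. ACM* 64 (2017); arXiv:1602.05016.

[16] J. Chen, X. Huang, I. A. Kanj and G. Xia, Strong computational lower bounds via parameterized complexity, *J. Comput. System Sci.* 72 (2006), 1346–1367.

[17] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992), 255–299.

[18] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006, Chapters 7 and 13. See also S. Basu, arXiv:1409.1534, Theorems 2.16 and 2.17.

[19] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[20] D. Marx, Can you beat treewidth?, *Theory of Computing* 6 (2010), 85–112.

[21] V. Froese, M. Grillo, C. Hertrich and M. Stargalla, Parameterized hardness of zonotope containment and neural network verification, arXiv:2509.22849.

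[22] A. Das et al., Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes, arXiv:2608.24865.
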